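# Multivariate and Nonstationary Versions of Covariance Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a covariance model extends to any number of components with distinct ranges, such that the cross-covariances keep the shape of the marginals and the colocated correlation tends to one as two ranges merge. We answer this completely for piecewise smooth compactly supported models and for generalized Wendland models in $\mathbb R^n$. An extension exists if and only if the spectral density has no positive zero and the singularities at the knots are more than $n/2$ orders weaker than the one at the origin. Hence the spherical, cubic, Gaspari–Cohn and minimal degree Wendland models have no such extension in the plane, and no nonstationary formula of Paciorek–Schervish type, whatever prefactor and cross range are used. For Wendland models with larger exponents, a Pólya type criterion in the parameter space gives closed-form, compactly supported, nonstationary and locally anisotropic covariance functions of any finite smoothness. We also obtain powered exponential and generalized Cauchy models with any number of components and distinct smoothness parameters in $(0,2)$.

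*Keywords:* compact support; cross-covariance function; multivariate geostatistics; nonstationary random field; Pólya criterion.

## 1 Introduction

Variables observed over the same region seldom share one correlation range, and the range of a single variable often changes across the region. In both situations one would like to keep a familiar univariate model and let its parameters vary, from component to component or from place to place.

Let $\psi(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be continuous stationary correlation functions in $\mathbb R^n$ whose spectral densities $f(\omega|\theta)$ are continuous in $\omega\ne0$. Let $\Theta_0\subset\Theta$. Consider symmetric maps $\rho:\Theta_0^2\to\mathbb R$ and $T:\Theta_0^2\to\Theta$ with $\rho(\theta,\theta)=1$ and $T(\theta,\theta)=\theta$. We call $(\rho,T)$ a *multivariate version* on $\Theta_0$ if

$$\mathbf C(h)=\big[\rho(\theta_i,\theta_j)\,\psi\big(h\,|\,T(\theta_i,\theta_j)\big)\big]_{i,j=1}^m \tag{1}$$

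is positive definite for all $m\in\mathbb N$ and $\theta_1,\dots,\theta_m\in\Theta_0$. Positive definiteness is always meant in the non-strict sense. Variances and further correlation parameters can be added by multiplying (1) entrywise with a covariance matrix.

Independent components always give a version. We therefore call a version *continuous* if $\rho(\theta,\theta')\to1$ as $\theta'\to\theta$. No regularity of $T$ is required.

A version is the covariance of a field $Z(x,\theta)$. Hence

$$K(x,y)=\rho\big(\theta(x),\theta(y)\big)\,\psi\big(x-y\,|\,T(\theta(x),\theta(y))\big) \tag{2}$$

is a nonstationary covariance function for every map $\theta(\cdot)$ into $\Theta_0$. Conversely, if $\Theta_0$ is convex and (2) is valid for all smooth $\theta(\cdot)$, then $(\rho,T)$ is a version. Indeed, finitely many pairs $(x_i,\theta_i)$ lie on a smooth graph after an arbitrarily small perturbation of the $x_i$. Continuity of the version makes (2) continuous whenever $\theta(\cdot)$ is.

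Most known constructions rest on scale mixtures of the Gaussian model. For these mixtures, Paciorek and Schervish (2006) prove the validity of

$$K_\psi(x,y)=\frac{(\det\Sigma_x\det\Sigma_y)^{1/4}}{(\det\bar\Sigma)^{1/2}}\,\psi\Big(\sqrt{(x-y)^\top\bar\Sigma^{-1}(x-y)}\Big),\qquad \bar\Sigma=\frac{\Sigma_x+\Sigma_y}2; \tag{3}$$

see also Schlather (2010). Multivariate Matérn models are studied by Gneiting et al. (2010), Apanasovich et al. (2012) and Emery et al. (2021).

Less is known under compact support. Sufficient conditions are given by Daley et al. (2015), Kleiber and Porcu (2015) and Emery and Alegría (2021). Convolution (Gaspari and Cohn, 1999; Du and Ma, 2013) allows distinct ranges, but the cross-covariances then leave the family. Noack et al. (2025) propose (3) with a Wendland function, which is not valid for all $\Sigma_x$ (Remark 1).

Our starting point is the paper of Moreva and Schlather (2016). They show that a bivariate spherical model in $\mathbb R^3$ has equal ranges or uncorrelated components, because of the zeros of the spectral density. In the plane this spectral density is positive, and their obstruction disappears. We exhibit a second obstruction, caused by the oscillation of the spectral density. For the usual compactly supported models we prove that there is no third one.

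Moreva and Schlather also give a partial answer to the question of Genton and Kleiber (2015) about multivariate powered exponential models. Their conditions cover $m=2$, $n\le3$ and marginal smoothness at most one. We construct models without these three restrictions.

Section 2 states the results and Section 3 gives an example. The proofs are in the appendices.

## 2 Existence and construction of multivariate versions

The *range family* of an isotropic correlation function $\psi$ is $\psi(\|h\|/a)$, $a>0$. Our first result identifies $1/2$ as the critical Hölder exponent of the log spectral density.

**Theorem 1.** *Let $\psi$ be an isotropic correlation function in $\mathbb R^n$ with spectral density $f(\|\omega\|)$, where $f$ is continuous on $(0,\infty)$.*

*a) Suppose that $f>0$ on $(0,\infty)$ and that, for some $\delta\in(1/2,1]$,*

$$|\log f(ue^t)-\log f(u)|\le C|t|^\delta,\qquad u>0,\ |t|\le1. \tag{4}$$

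*Then for every $\eta\in(0,2\delta-1)$ there is a $\lambda>0$ such that*

$$T(a,b)=\max(a,b),\qquad \rho(a,b)=e^{-\lambda(\tau+\tau^\eta)},\qquad \tau=|\log(a/b)|, \tag{5}$$

*is a version of the range family on $(0,\infty)$.*

*b) Suppose that, as $u\to\infty$,*

$$u^qf(u)=c_0+u^{-\delta}\sum_{i=1}^l c_i\cos(r_iu-\phi_i)+O(u^{-1-\delta}), \tag{6}$$

*where $q\in\mathbb R$, $\delta\in[0,1/2]$, $0<r_1<\dots<r_l$, and $c_1,\dots,c_l$ are not all zero. Then the range family has no continuous version on any interval of positive length.*

The correlation in (5) is not differentiable at $a=b$. Smoother versions come from a criterion of Pólya type in which the derivatives are taken with respect to the parameter. Write $M_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$ for the Matérn function and $\bar\theta=(\theta+\theta')/2$.

**Theorem 2.** *Let $\Theta$ be convex, $N>p/2$ an integer, $\lambda>0$, and $w$ a positive function on $\Theta$. Suppose that for each $\omega\neq0$ there are $c\in\mathbb R^p$ and $G\in C^{2N}(\mathbb R^p)$ such that*

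1. *$f(\omega|\theta)=w(\theta)e^{\langle c,\theta\rangle}G(\theta)$ on $\Theta$;*
2. *$G(\theta)=O(e^{L\|\theta\|})$ for some $L<2\lambda$;*
3. *$(4\lambda^2-\Delta)^NG\ge0$ on $\mathbb R^p$.*

*Then the following is a version on $\Theta$:*

$$T(\theta,\theta')=\bar\theta,\qquad \rho(\theta,\theta')=\frac{\sqrt{w(\theta)w(\theta')}}{w(\bar\theta)}\,M_{N-p/2}(\lambda\|\theta-\theta'\|).$$

### 2.1 Compactly supported models

We call a continuous $\psi$ *piecewise smooth* if there are knots $0=r_0<r_1<\dots<r_l$ such that $\psi$ is $C^\infty$ on each $[r_{i-1},r_i]$, vanishes beyond $r_l$, and has a derivative that jumps at some positive knot. Two exponents describe its singularities:

- $\gamma_0$ is the smallest odd $j$ with $\psi^{(j)}(0+)\ne0$. It exists by Lemma 1 below.
- $\gamma_1$ is the smallest order of a derivative that jumps at a positive knot.

The generalized Wendland function with $\kappa\ge0$ is

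$$W_{\mu,\kappa}(r)=\frac1{B(2\kappa+1,\mu)}\int_r^1(t^2-r^2)^\kappa(1-t)^{\mu-1}dt,\qquad r<1,$$

and zero for $r\geq1$. It is valid in $\mathbb R^n$ if and only if $\mu\ge(n+1)/2+\kappa$; see Bevilacqua et al. (2019). For this function we put $\gamma_0=2\kappa+1$ and $\gamma_1=\mu+\kappa$.

**Theorem 3.** *Let $\psi$ be a correlation function in $\mathbb R^n$ that is piecewise smooth or of generalized Wendland type. The following are equivalent.*

*(i) The range family has a continuous version on some interval of positive length.*

*(ii) The range family has a version of the form (5) on $(0,\infty)$.*

*(iii) The spectral density $f$ has no zero in $(0,\infty)$, and*

$$\gamma_1-\gamma_0>n/2 .$$

*For $W_{\mu,\kappa}$, these statements hold if and only if $\mu>n/2+\kappa+1$.*

**Corollary 1.** *The spherical, cubic and Gaspari–Cohn models have no continuous version in $\mathbb R^2$ or $\mathbb R^3$. Wendland's (1995) functions of minimal degree for $\mathbb R^n$ have none in $\mathbb R^n$.*

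Indeed, $(\gamma_0,\gamma_1)$ equals $(1,2)$, $(3,4)$ and $(3,4)$ for the first three models, and Wendland's exponent is $\mu=\lfloor n/2\rfloor+\kappa+1$. In the plane all of these lie exactly on the threshold.

The maximum as a cross range is taken from Emery and Alegría (2021, Theorem 17). Their condition for $W_{\mu,\kappa}$ is $\mu\ge(n+3)/2+\kappa$. Theorem 3 lowers this bound by one half and shows that no choice of $\rho$ and $T$ lowers it further.

### 2.2 Smooth nonstationary Wendland models

**Theorem 4.** *Let $\kappa\ge0$, $N\in\mathbb N$ and $\mu\ge(n+1)/2+\kappa+2N$.*

*a) Put $\lambda=(n+2\kappa+\mu+2N-2)/4$. For every map $a:\mathbb R^n\to(0,\infty)$, the function*

$$M_{N-1/2}\Big(\lambda\Big|\log\frac{a(x)}{a(y)}\Big|\Big)\;W_{\mu,\kappa}\Big(\frac{\|x-y\|}{\sqrt{a(x)a(y)}}\Big)$$

*is a covariance function in $\mathbb R^n$.*

*b) Suppose that $\nu=N-n(n+1)/4>0$. Let $a_0>0$ and put $\lambda=\sqrt N\,(n+2\kappa+\mu+4N-2)/(4a_0^2)$. For every field of symmetric matrices $\Sigma_x$ with all eigenvalues at least $a_0^2$, the function*

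$$M_\nu\big(\lambda\|\Sigma_x-\Sigma_y\|_F\big)\;K_{W_{\mu,\kappa}}(x,y)$$

*is a covariance function in $\mathbb R^n$. Here $\|\cdot\|_F$ is the Frobenius norm and $K_{W_{\mu,\kappa}}$ is given by (3).*

*The corresponding models (1) are valid for every $m$.*

For smooth parameter fields, any finite order of mean square differentiability is reached by taking $\kappa$ and $N$ large. We do not claim that the constants $\lambda$ are optimal.

**Remark 1.** The Matérn factor in b) cannot simply be dropped: for compactly supported $\psi$, formula (3) is not valid for all $\Sigma_x$. Otherwise, taking $\Sigma=tI$ in Cramér's criterion (7) below, the bounded kernel $f(\sqrt{t+t'})$ would be positive definite on $(0,\infty)$. A lower bound on $t$ makes no difference, as the frequency is arbitrary. By the Bernstein–Widder theorem, $f$ would be a mixture of Gaussian functions. Then $\psi$ would be positive everywhere.

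### 2.3 Multivariate powered exponential and generalized Cauchy models

For a strictly positive definite matrix $\Sigma$, put $r=(h^\top\Sigma^{-1}h)^{1/2}$ and

$$\psi(h|\alpha,\Sigma)=\exp(-r^\alpha),\qquad \psi(h|\alpha,\beta,\Sigma)=(1+r^\alpha)^{-\beta/\alpha},$$

where $\alpha\in(0,2)$ and $\beta>0$. Let $\theta$ collect the parameters.

**Theorem 5.** *For either family, let $n\in\mathbb N$, $\nu>0$, and let $\Theta_0$ be a compact set of parameters. There is a $\lambda_0$ such that, for all $\lambda\ge\lambda_0$,*

$$T(\theta,\theta')=\bar\theta,\qquad \rho(\theta,\theta')=\exp\big\{-\lambda\big(1-M_\nu(\|\theta-\theta'\|)\big)\big\}$$

*is a version on $\Theta_0$.*

The cross smoothness $(\alpha_i+\alpha_j)/2$ is the smallest one compatible with nonzero correlation (Moreva and Schlather, 2016). The function $\rho$ does not depend on $m$, and $1-\rho=O(\|\theta-\theta'\|^2)$ when $\nu>1$. The constant $\lambda_0$ comes from the integral (14). It is not in closed form, and we do not determine the largest admissible $\rho$.

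Through (2) we obtain models with spatially varying smoothness. The nonstationary Cauchy model of Porcu et al. (2009) keeps this parameter fixed.

**Remark 2.** If $\alpha_1\ne\alpha_2$, the bivariate powered exponential model of Theorem 5 has $\det\mathbf C(h)<0$ for large $\|h\|$. It is therefore not a mixture of nonnegative functions with positive definite matrix weights. In particular, neither Gaussian mixtures nor mixtures of Euclid's hat can produce it.

## 3 Example: a differentiable field with varying range in the plane

Wendland's function $(1-r)_+^4(1+4r)$ has $\kappa=1$ and $\mu=3$. By Corollary 1 it has no continuous version in $\mathbb R^2$. With $\mu=7$ and $N=2$, Theorem 4 a) gives the covariance function

$$K(x,y)=\Big(1+\frac{13}4\tau\Big)e^{-13\tau/4}\,(1-r)_+^8(1+8r),\qquad \tau=\Big|\log\frac{a(x)}{a(y)}\Big|,\quad r=\frac{\|x-y\|}{\sqrt{a(x)a(y)}} .$$

The table compares its colocated correlation with $\rho=\min(a,b)/\max(a,b)$, which belongs to the construction of Emery and Alegría (2021).

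| Ratio of ranges | 1.01 | 1.1 | 1.5 | 2 |
|---|---|---|---|---|
| Theorem 4 a) | 0.9995 | 0.961 | 0.621 | 0.342 |
| Maximum construction | 0.990 | 0.909 | 0.667 | 0.500 |

The maximum construction allows more correlation between very different ranges. Its loss of correlation is linear in $\tau$, however, so its field is not mean square differentiable where $\nabla a\ne0$. For $K$ the loss is quadratic, and the field is mean square differentiable whenever $a$ is smooth.

For local anisotropy, Theorem 4 b) applies with $W_{9,1}(r)=(1-r)_+^{10}(1+10r)$, $N=3$, $\nu=3/2$ and $\lambda=23\sqrt3/(4a_0^2)$.

## Appendix A. The threshold

By Cramér's (1940) theorem, $(\rho,T)$ is a version if and only if the kernel

$$(\theta,\theta')\mapsto\rho(\theta,\theta')\,f\big(\omega\,|\,T(\theta,\theta')\big) \tag{7}$$

is positive definite for every $\omega\ne0$.

Products, mixtures and limits of positive definite kernels are positive definite. A symmetric kernel $H$ is *conditionally positive definite* if $\sum z_iz_jH(x_i,x_j)\ge0$ whenever $\sum z_i=0$. In that case $e^H$ is positive definite, by Schoenberg's theorem (Berg et al., 1984, Chapter 3). The constant $C$ may change from line to line.

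**Proof of Theorem 1 a).** Fix $u>0$ and put $H(x)=nx+\log f(ue^x)$. With $x=\log a$ and $y=\log b$, the logarithm of (7) is

$$H(x\vee y)-\lambda\big(|x-y|+|x-y|^\eta\big). \tag{8}$$

We show that (8) is conditionally positive definite for some $\lambda$ independent of $u$. The estimate is a dyadic one, of the kind used for Young (1936) integrals.

Let $\sum z_i=0$ and put $g(t)=\sum_iz_i\mathbf 1\{x_i\le t\}$. This step function has compact support, and $g(t)^2=\sum z_iz_j\mathbf 1\{x_i\vee x_j\le t\}$. Define $Q(V)=\sum z_iz_jV(x_i\vee x_j)$. For smooth $V$,

$$Q(V)=-\int V'g^2 .$$

Put $\sigma=(1-\eta)/2$, so that $1-\delta<\sigma<1/2$, and let $E=\int(1+|\xi|^{2\sigma})|\hat g(\xi)|^2d\xi$. For $0<s\le1$, the function $|x|^s$ is a positive multiple of $\int(1-\cos x\xi)|\xi|^{-1-s}d\xi$. Moreover $|\sum z_je^{i\xi x_j}|=|\xi\hat g(\xi)|$. Taking $s=1$ and $s=\eta$ gives

$$-\sum z_iz_j\big(|x_i-x_j|+|x_i-x_j|^\eta\big)\ge c_\eta E,\qquad c_\eta>0 .$$

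It remains to prove $|Q(H)|\le CE$, with $C$ independent of $u$ and $g$.

Let $\varphi$ be a smooth even probability density supported in $[-1,1]$. Put $\varphi_k=2^k\varphi(2^k\cdot)$ and $H_k=H*\varphi_k*\varphi_k$. Since $\int\varphi_k'=0$, condition (4) gives

$$\|(H*\varphi_k)'\|_\infty\le C2^{k(1-\delta)},\qquad k\ge0 .$$

In particular $|Q(H_0)|\le CE$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|g^2(\cdot+t)-g^2\|_1\le2\|g\|_2\,\|g(\cdot+t)-g\|_2\le C|t|^\sigma E .$$

Hence $\|g^2*(\varphi_k-\varphi_{k-1})\|_1\le C2^{-k\sigma}E$. As $H_k-H_{k-1}=H*(\varphi_k+\varphi_{k-1})*(\varphi_k-\varphi_{k-1})$, we obtain

$$|Q(H_k-H_{k-1})|=\Big|\int\big(H*(\varphi_k+\varphi_{k-1})\big)'\cdot\big(g^2*(\varphi_k-\varphi_{k-1})\big)\Big|\le C2^{k(1-\delta-\sigma)}E .$$

These bounds are summable, and $H_k\to H$ pointwise. Thus $|Q(H)|\le CE$. ∎

**Proof of Theorem 1 b).** Suppose that $(\rho,T)$ is a continuous version on an interval $I$. We construct variables $Y_u$ whose variance is large because of the oscillation in (6), but small on average because of continuity.

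*Step 1: $\rho$ and $T$ are continuous.* We have $\mathbb E(Z(x,a)-Z(x,a'))^2=2-2\rho(a,a')$. So $\rho(a,b)\psi(r/T(a,b))$ is jointly continuous in $(a,b)$ for every $r\ge0$. Taking $r=0$, we may shrink $I$ to a compact interval of positive length on which $\rho$ is continuous and at least $1/2$.

Let $(a_k,b_k)\to(a,b)$ with $T(a_k,b_k)\to t\in[0,\infty]$. Then $\psi(r/t)=\psi(r/T(a,b))$ for all $r>0$. Since $\psi(0)=1$ and $\psi(\infty)=0$, this forces $t=T(a,b)$. Hence $T$ is continuous, and $T_0=\min_{I^2}T>0$.

Put $F(u)=u^qf(u)$ and $P=\rho\,T^{n-q}$. The function $P$ is positive and continuous on $I^2$. By (7), for each $u>0$ there is a continuous map $X_u$ from $I$ to a complex Hilbert space with

$$\langle X_u(a),X_u(a')\rangle=P(a,a')\,F\big(uT(a,a')\big).$$

*Step 2: parametrization by the cross range.* The value of $T$ at the pair of endpoints of $I$ cannot equal both endpoints. So there is an endpoint $b$ for which $T(\cdot,b)$ is not constant. The image of $T(\cdot,b)$ contains a compact interval $J$ that lies on one side of $T(b,b)=b$ and satisfies $0<r_l|J|\le r_1T_0/2$.

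For $t\in J$, let $a(t)$ be the point of $I$ nearest to $b$ with $T(a(t),b)=t$. By the intermediate value theorem, $a(\cdot)$ is monotone. It is therefore continuous outside a countable set.

Fix $k\ge1$ with $c_k\ne0$, and a smooth $\varphi\ge0$, $\varphi\not\equiv0$, supported inside $J$. Define

$$v(t)=\frac{\varphi(t)}{P(a(t),b)},\qquad Y_u=\int_Jv(t)e^{-ir_kut}X_u(a(t))\,dt .$$

*Step 3: lower bound.* By (6),

$$\langle Y_u,X_u(b)\rangle=\int\varphi(t)e^{-ir_kut}F(ut)\,dt=\frac{c_k}2e^{-i\phi_k}u^{-\delta}\int\varphi(t)t^{-\delta}dt+O(u^{-1-\delta}).$$

Here the other main terms of (6) give Fourier transforms of test functions at nonzero multiples of $u$, which decay rapidly. Since $\|X_u(b)\|^2=P(b,b)F(ub)$ stays bounded, there is a $c>0$ with $\|Y_u\|^2\ge cu^{-2\delta}$ for large $u$.

Choose a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in $(1,2)$. For some $c'>0$ and all large $U$,

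$$S_U:=\int\chi(u/U)\|Y_u\|^2du\ge c'U^{1-2\delta}. \tag{9}$$

*Step 4: upper bound.* Put $B(t,t')=v(t)v(t')P(a(t),a(t'))$ on $J^2$, and $B=0$ elsewhere. This function is bounded, and

$$S_U=\iint B(t,t')\int\chi(u/U)\,e^{-ir_ku(t-t')}F\big(uT(a(t),a(t'))\big)\,du\,dt\,dt' .$$

Insert (6). The remainder contributes $O(U^{-\delta})$.

The cosines produce the frequencies $r_k(t-t')\pm r_iT(a(t),a(t'))$ in the inner integral. By the choice of $J$, all of them have modulus at least $r_1T_0/2$. Two integrations by parts in $u$ show that they contribute $O(U^{-1-\delta})$.

With $\tilde\chi(s)=\int\chi(y)e^{-ir_ksy}dy$, the constant term contributes

$$c_0\iint B(t,t-s/U)\,\tilde\chi(s)\,ds\,dt\ \longrightarrow\ c_0\int B(t,t)\,dt\int\tilde\chi(s)\,ds=0 .$$

The limit follows by dominated convergence, since $a(\cdot)$ is continuous almost everywhere. It is zero because $\chi(0)=0$.

Thus $S_U=o(1)+O(U^{-\delta})$. For $0<\delta\le1/2$ this tends to zero, whereas (9) gives $S_U\ge c'$. For $\delta=0$ it is bounded, whereas (9) gives $S_U\ge c'U$. In both cases we have a contradiction. ∎

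For Wendland functions we need

$$\Phi_{\ell,\mu}(u)={}_1F_2\Big(\ell;\ell+\frac\mu2,\ell+\frac{\mu+1}2;-\frac{u^2}4\Big)=\sum_{k\ge0}\frac{(-1)^k(\ell)_k\,u^{2k}}{k!\,(2\ell+\mu)_{2k}},\qquad \ell\ge1,\ \mu>0 .$$

The spectral density of $W_{\mu,\kappa}$ in $\mathbb R^n$ is a positive multiple of $\Phi_{\ell,\mu}$ with $\ell=(n+1)/2+\kappa$ (Bevilacqua et al., 2019, Theorems 1 and 2). Taking $n=1$ shows that

$$\Phi_{\ell,\mu}\ge0\quad\text{for }\mu\ge\ell\ge1. \tag{10}$$

For all $\ell\ge1$ and $\mu>0$ there are $c,c'>0$ such that, as $u\to\infty$,

$$\Phi_{\ell,\mu}(u)=cu^{-2\ell}\big(1+O(u^{-2})\big)+c'u^{-\ell-\mu}\Big(\cos\big(u-\tfrac\pi2(\ell+\mu)\big)+O(u^{-1})\Big); \tag{11}$$

see the same reference and Olver et al. (2010, §16.11). With $D=u\,d/du$, comparison of coefficients gives

$$(2\ell+\mu-1+D)\Phi_{\ell,\mu}=(2\ell+\mu-1)\Phi_{\ell,\mu-1},\qquad \mu>1, \tag{12}$$

$$-D\Phi_{\ell,\mu}=\frac{2\ell}{(2\ell+\mu)_2}\,u^2\,\Phi_{\ell+1,\mu}. \tag{13}$$

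**Lemma 1.** *Let $\psi$ be as in Theorem 3. Then $\gamma_0$ is finite and $\delta:=\gamma_1-\gamma_0-(n-1)/2\ge0$. As $u\to\infty$, the function $F(u)=u^{n+\gamma_0}f(u)$ satisfies*

$$F(u)=c_0+u^{-\delta}\sum_{i=1}^lc_i\cos(r_iu-\phi_i)+O(u^{-2}+u^{-1-\delta}),\qquad uF'(u)=O(1+u^{1-\delta}),$$

*where $c_0>0$ and $c_1,\dots,c_l$ are not all zero.*

*Proof.* For $W_{\mu,\kappa}$ this follows from (11) and (13). Let $\psi$ be piecewise smooth. Let $\chi$ be a smooth cutoff that equals one near $0$ and is supported in $[0,r_1)$.

The Fourier transform of $\|h\|^j\chi(\|h\|)$ is $b_ju^{-n-j}$ plus a rapidly decreasing function, where $b_j\ne0$ exactly for odd $j$. Taylor expansion of $\psi$ to high order shows that $\chi\psi$ contributes $c_0u^{-n-\gamma_0}(1+O(u^{-2}))$ to $f$, with $c_0\ne0$. If there is no odd term, its contribution decreases rapidly.

The remaining part contributes

$$(2\pi)^{-n/2}u^{1-n/2}\int_0^\infty r^{n/2}J_{n/2-1}(ur)\,(1-\chi(r))\psi(r)\,dr .$$

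Insert Hankel's expansion of the Bessel function and integrate by parts between the knots. Boundary terms involving only derivatives of order less than $\gamma_1$ cancel. The result is

$$u^{-\gamma_1-(n+1)/2}\Big(\sum_ic_i\cos(r_iu-\phi_i)+O(u^{-1})\Big),$$

where $c_i$ is a nonzero multiple of the jump of $\psi^{(\gamma_1)}$ at $r_i$.

The trigonometric sum is nonzero, almost periodic and of mean zero. So it falls below a fixed negative number at arbitrarily large $u$. Hence $f\ge0$ forces $\gamma_0<\infty$, $\delta\ge0$ and $c_0>0$.

Finally, $f'(u)=-2\pi uf_{n+2}(u)$, where $f_{n+2}$ is the possibly signed Fourier transform of $\psi$ in $\mathbb R^{n+2}$. The same two expansions apply to $f_{n+2}$ and give the bound on $uF'$. ∎

**Proof of Theorem 3.** The inequality in (iii) says that $\delta>1/2$. Clearly (ii) implies (i).

Assume (i). Lemma 1 and Theorem 1 b) give $\delta>1/2$. Then $f$ is entire and positive for large $u$, so its set $A$ of positive zeros is finite. We now use the argument of Moreva and Schlather (2016, Lemma 1). Choose $a\ne b$ with $\rho(a,b)\ne0$ and put $t=T(a,b)$. The $2\times2$ determinant of (7) shows that $f(tu)=0$ whenever $f(au)f(bu)=0$. Thus $(t/a)A\subset A$ and $(t/b)A\subset A$. If the finite set $A$ were nonempty, we would get $a=t=b$. This proves (iii).

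Assume (iii) and put $d=\min(\delta,1)$. On $[1/e,\infty)$, the function $F$ lies between two positive constants. For $u\ge1$ and $|t|\le1$, Lemma 1 gives

$$|F(ue^t)-F(u)|\le C\min\big(u^{-d},\,|t|u^{1-d}\big)\le C|t|^d .$$

On $(0,e]$ the function $uf'(u)/f(u)$ is bounded, since $f$ is entire and has no positive zero. So (4) holds with exponent $d$, and Theorem 1 a) gives (ii).

For $W_{\mu,\kappa}$ we have $\delta=\mu-\ell$. If $\mu>\ell$, comparison of coefficients gives

$$\Phi_{\ell,\mu}(u)=\frac1{B(3\ell,\mu-\ell)}\int_0^1\Phi_{\ell,\ell}(tu)\,t^{3\ell-1}(1-t)^{\mu-\ell-1}dt .$$

This is positive by (10) and $\Phi_{\ell,\ell}(0)=1$. Hence (iii) reduces to $\mu>\ell+1/2$. ∎

## Appendix B. The Pólya type criterion

Kernels of the form $R(\theta-\theta')G(\bar\theta)$ are the locally stationary kernels of Silverman (1957). The following lemma uses the symmetrization familiar from sub-fractional Brownian motion (Bojdecki et al., 2004).

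**Lemma 2.** *For $\nu>0$, the kernel $M_\nu(\|x-y\|)\,M_\nu(\|x+y\|)$ is positive definite on $\mathbb R^p$.*

*Proof.* Let $m_\nu(\xi)\propto(1+\|\xi\|^2)^{-\nu-p/2}$ be the spectral density of $M_\nu$. Write both factors as Fourier integrals and substitute $s+t$ and $s-t$ for the frequencies. The kernel becomes

$$2^p\iint e^{2i\langle x,s\rangle}e^{-2i\langle y,t\rangle}\,m_\nu(s+t)\,m_\nu(s-t)\,ds\,dt .$$

It therefore suffices that the continuous integrable kernel $m_\nu(s+t)m_\nu(s-t)$ is positive definite. We have

$$\log(1+\|\xi\|^2)=\int_0^\infty\big(1-e^{-v\|\xi\|^2}\big)e^{-v}\frac{dv}v$$

and

$$e^{-v\|s+t\|^2}+e^{-v\|s-t\|^2}=2e^{-v\|s\|^2}e^{-v\|t\|^2}\cosh(2v\langle s,t\rangle).$$

The last kernel is positive definite. So $\log\{m_\nu(s+t)m_\nu(s-t)\}$ is conditionally positive definite, and Schoenberg's theorem applies. ∎

**Proof of Theorem 2.** Put $\nu=N-p/2$. Up to a factor of the form $e(\theta)e(\theta')$, the kernel (7) equals $M_\nu(\lambda\|\theta-\theta'\|)G(\bar\theta)$.

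Convolution with a compactly supported nonnegative mollifier preserves conditions 2 and 3. Passing to the limit afterwards, we may assume that $G$ is smooth and that all its derivatives are $O(e^{L\|\theta\|})$.

A positive multiple of $M_\nu(2\lambda\|\cdot\|)$ is a fundamental solution of $(4\lambda^2-\Delta)^N$. It is integrable against $e^{L\|\theta\|}$, because $L<2\lambda$. Cutting $G$ off and using dominated convergence, we get

$$G(\theta)=\int M_\nu(2\lambda\|\theta-t\|)\,G_0(t)\,dt,$$

where $G_0\ge0$ is a positive multiple of $(4\lambda^2-\Delta)^NG$. With $x=\lambda(\theta-t)$ and $y=\lambda(\theta'-t)$,

$$M_\nu(\lambda\|\theta-\theta'\|)\,M_\nu(2\lambda\|\bar\theta-t\|)=M_\nu(\|x-y\|)\,M_\nu(\|x+y\|).$$

By Lemma 2, our kernel is a mixture of positive definite kernels. ∎

**Proof of Theorem 4.** Put $\ell=(n+1)/2+\kappa$ and $k=2\ell+\mu-1=n+2\kappa+\mu$. The assumption is $\mu\ge\ell+2N$.

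*Part a).* Let $\theta=\log a$, $w=1$, $k'=2N-2$ and $c=(k-k')/2$. Then $2\lambda=(k+k')/2$ and $0<c\le2\lambda$. Put

$$G(\theta)=e^{c\theta}\,\Phi_{\ell,\mu}(e^\theta\|\omega\|).$$

The spectral density is proportional to $e^{(n-c)\theta}G(\theta)$, which is condition 1. Condition 2 follows from $\Phi_{\ell,\mu}(u)=O((1+u)^{-2\ell})$. Moreover,

$$\Big(4\lambda^2-\frac{d^2}{d\theta^2}\Big)^NG=e^{c\theta}\,\big[(k'-D)^N(k+D)^N\Phi_{\ell,\mu}\big](e^\theta\|\omega\|).$$

Let $A_i=\prod_{s=0}^{i-1}(2s-D)$ and $B_j=\prod_{s=0}^{j-1}(k-s+D)$. Then

$$(k'-D)A_i=A_{i+1}+(k'-2i)A_i,\qquad (k+D)B_j=B_{j+1}+jB_j ,$$

and $k'-2i\ge0$ for $i<N$. So $(k'-D)^N(k+D)^N$ is a nonnegative combination of the operators $A_iB_j$ with $0\le i,j\le N$.

By (12) and (13), $A_iB_j\Phi_{\ell,\mu}$ is a positive multiple of $u^{2i}\Phi_{\ell+i,\mu-j}$. This is nonnegative by (10). Hence condition 3 holds, and Theorem 2 applies with $p=1$.

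*Part b).* Let $\theta=\Sigma$ range over the convex set of symmetric matrices with eigenvalues at least $a_0^2$. Then $p=n(n+1)/2$. The spectral density is proportional to $w(\Sigma)\,g(\omega^\top\Sigma\omega)$, where $w(\Sigma)=(\det\Sigma)^{1/2}$ and $g(t)=\Phi_{\ell,\mu}(\sqrt t)$. Only arguments $t\ge t_0:=a_0^2\|\omega\|^2$ occur.

By (13), $d_j=(-1)^jg^{(j)}$ is a positive multiple of $\Phi_{\ell+j,\mu}(\sqrt t)$. So $d_j\ge0$ for $j\le2N$. By (12) and (10), $2t\,d_{j+1}\le(k+2j)d_j$ for $j<2N$. Hence, on $[t_0,\infty)$,

$$0\le d_{j+1}\le b\,d_j\quad(j<2N),\qquad b=\frac{k+4N-2}{2t_0}.$$

Redefine $g$ on $(-\infty,t_0)$ as its Taylor polynomial of degree $2N$ at $t_0$. There we have

$$d_j(t)=\sum_{i=0}^{2N-j}d_{j+i}(t_0)\frac{(t_0-t)^i}{i!},$$

so the inequalities above hold on all of $\mathbb R$.

The function $G(\Sigma)=g(\omega^\top\Sigma\omega)$ is now defined for all symmetric matrices. It is $C^{2N}$ and of polynomial growth. Since $\|\omega\omega^\top\|_F=\|\omega\|^2$,

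$$(4\lambda^2-\Delta)^NG=\sum_{j=0}^N(-1)^j\binom Nj(2\lambda)^{2N-2j}\|\omega\|^{4j}\,d_{2j}(\omega^\top\Sigma\omega).$$

We have $\binom N{j+1}\le N\binom Nj$ and $4\lambda^2=Nb^2\|\omega\|^4$. So the terms of this alternating sum are nonincreasing in modulus, and the sum is nonnegative. Theorem 2 applies. ∎

## Appendix C. Powered exponential and generalized Cauchy models

Let $\Theta$ be open and convex. Call a family $\mathcal F$ of positive smooth functions on $\Theta$ *regular* if $\log F$ and each of its derivatives are bounded on compact sets, uniformly in $F\in\mathcal F$. Let $\rho$ be as in Theorem 5.

**Lemma 3.** *Let $\mathcal F$ be regular and $\Theta_0\subset\Theta$ compact. There is a $\lambda_0$ such that $\rho(\theta,\theta')F(\bar\theta)$ is positive definite on $\Theta_0$ for all $F\in\mathcal F$ and $\lambda\ge\lambda_0$.*

*Proof.* Take $\chi\in C_c^\infty(\Theta)$ with $\chi=1$ on $\Theta_0$, and write

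$$\chi(\theta)\chi(\theta')\log F(\bar\theta)=\iint\hat H_F(\xi,\zeta)\,e^{i\langle\xi,\theta\rangle-i\langle\zeta,\theta'\rangle}\,d\xi\,d\zeta .$$

The functions $\hat H_F$ decrease rapidly, uniformly in $F$. Hence, with $m_\nu$ as in Lemma 2,

$$\lambda_0^2:=\sup_{F\in\mathcal F}\iint\frac{|\hat H_F(\xi,\zeta)|^2}{m_\nu(\xi)\,m_\nu(\zeta)}\,d\xi\,d\zeta<\infty . \tag{14}$$

For $\theta_j\in\Theta_0$ and real $z_j$, the Cauchy–Schwarz inequality gives

$$\Big|\sum z_iz_j\log F\Big(\frac{\theta_i+\theta_j}2\Big)\Big|\le\lambda_0\int\Big|\sum z_je^{i\langle\xi,\theta_j\rangle}\Big|^2m_\nu(\xi)\,d\xi=\lambda_0\sum z_iz_jM_\nu(\|\theta_i-\theta_j\|).$$

So $\log F(\bar\theta)+\lambda M_\nu(\|\theta-\theta'\|)$ is positive definite, and so is its exponential. ∎

Let $f_\alpha$ be the spectral density of $\exp(-\|h\|^\alpha)$. Its tail behaviour is classical (Blumenthal and Getoor, 1960). We also need bounds on its derivatives.

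**Lemma 4.** *Put $V(\alpha,u)=(1+u^2)^{(n+\alpha)/2}f_\alpha(u)$. For all $j,k\ge0$, the function $\partial_\alpha^jD^k\log V$ is bounded for $u>0$ and $\alpha$ in compact subsets of $(0,2)$.*

*Proof.* The density $f_\alpha(u)$ is positive, being a Gaussian mixture. It is smooth in $(\alpha,u)\in(0,2)\times[0,\infty)$, by differentiation of the Fourier integral. So only large $u$ matter.

Taking Fourier transforms in the Mellin inversion formula for $e^{-r^\alpha}$ gives

$$f_\alpha(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{\Gamma((n-z)/2)\,\Gamma(z/\alpha)}{2^z\pi^{n/2}\,\alpha\,\Gamma(z/2)}\,u^{z-n}\,dz .$$

The integrand and its $\alpha$-derivatives decay exponentially along vertical lines. For $|\alpha-\alpha_0|\le\alpha_0/5$, move the line to $\operatorname{Re}z=-3\alpha_0/2$. The only pole crossed is $z=-\alpha$. Therefore

$$u^{n+\alpha}f_\alpha(u)=\frac{2^\alpha\,\Gamma((n+\alpha)/2)}{\pi^{n/2}\,|\Gamma(-\alpha/2)|}+R(\alpha,u).$$

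Differentiation under the integral gives $\partial_\alpha^jD^kR=O\big(u^{-3\alpha_0/10}(1+\log u)^j\big)$ for $u\ge1$. The first term is smooth and positive on $(0,2)$, and the claim follows. ∎

**Proof of Theorem 5.** The spectral density of the powered exponential model is $(1+\|\omega\|^2)^{-(n+\alpha)/2}F_\omega(\theta)$, where

$$F_\omega(\theta)=(\det\Sigma)^{1/2}\,V\big(\alpha,\sqrt{\omega^\top\Sigma\omega}\big)\Big(\frac{1+\|\omega\|^2}{1+\omega^\top\Sigma\omega}\Big)^{(n+\alpha)/2}.$$

The functions $\omega^\top\Sigma\omega/\|\omega\|^2$ and $(1+\omega^\top\Sigma\omega)/(1+\|\omega\|^2)$, indexed by $\omega\neq0$, form regular families. By Lemma 4, so do the $F_\omega$.

The factor $(1+\|\omega\|^2)^{-(n+\alpha)/2}$ is the exponential of an affine function of $\theta$. At $\bar\theta$, any such factor has the form $e(\theta)e(\theta')$ and does not affect positive definiteness. Lemma 3 now shows that (7) is positive definite.

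For the Cauchy model we use

$$(1+r^\alpha)^{-\beta/\alpha}=\frac\alpha{\Gamma(\beta/\alpha)}\int_0^\infty e^{-(sr)^\alpha}s^{\beta-1}e^{-s^\alpha}ds .$$

Its spectral density is therefore

$$\int_0^\infty s^{\beta-1-n}\Big(1+\frac{\|\omega\|^2}{s^2}\Big)^{-(n+\alpha)/2}\Big[\frac{\alpha\,e^{-s^\alpha}}{\Gamma(\beta/\alpha)}F_{\omega/s}(\theta)\Big]ds .$$

We split the integral at $s=1$.

For $s\le1$, the brackets form a regular family indexed by $(\omega,s)$. The factor in front of them is the exponential of an affine function of $\theta$. By Lemma 3, this part contributes a mixture of positive definite kernels to (7) once $\lambda$ is large.

From the integral over $s>1$, extract the factor $(1+\|\omega\|^2)^{-(n+\alpha)/2}$. The ratio $(1+\|\omega\|^2)/(1+\|\omega\|^2/s^2)$ lies in $[1,s^2]$. So, on compact parameter sets and uniformly in $\omega$, the remaining integral is bounded away from zero. Because of the factor $e^{-s^\alpha}$, this integral and all its $\theta$-derivatives are also bounded. These integrals thus form a regular family, and Lemma 3 applies again. The larger of the two constants serves as $\lambda_0$. ∎
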